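# The critical slackness condition for nonnegative boundary control of the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Seidman left open whether the minimum-energy nonnegative boundary control of the heat equation must be the positive part of a square integrable adjoint flux. For an interval controlled at both ends, we determine how much slackness guarantees this. Suppose the target is reached by a control lying between two positive constants. Let $M$ be the ratio of its upper and lower limits at the terminal time, taken at the worse end. The representation holds whenever
$$M<1+\frac{6\pi}{2\sqrt3-\pi}=59.44\ldots$$
For every control time we construct a target for which $M$ equals this constant and the representation fails. The critical constant is also found for fluxes in $L^r$, $1<r<4$.

## 1 INTRODUCTION

We consider the heat equation on a bounded interval $\Omega$,
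$$u_t=u_{xx}\ \text{ on }(0,T)\times\Omega,\qquad u=\varphi\ \text{ on }\Sigma:=(0,T)\times\partial\Omega,\qquad u(0)=\omega_0. \tag{1.1}$$
Given $\omega_0,\omega_T\in L^2(\Omega)$, call $\varphi\in L^2(\Sigma)$ *admissible* if $\varphi\ge0$ and $u(T)=\omega_T$. The admissible control of least norm is denoted by $\bar\varphi$. By a *trace* we mean the flux $\chi=\partial w/\partial n$ of a solution of
$$-w_t=w_{xx}\ \text{ for } t<T,\qquad w=0\ \text{ on }\Sigma, \tag{1.2}$$
with no condition at $t=T$. Write $\chi_\pm=\max\{\pm\chi,0\}$. The question is whether
$$\bar\varphi=\chi_+\quad\text{for some trace }\chi\in L^2(\Sigma). \tag{1.3}$$

Seidman [14] showed that an admissible control of this form is optimal, and that $\bar\varphi$ is always a limit of such positive parts. His abstract theorem gives the form itself under a slackness condition, namely a feasible point interior to the constraint set. The positive cone of $L^2(\Sigma)$ has no interior, and he left (1.3) undecided.

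The natural substitute is an admissible control $f=(f_1,f_2)$ with $0<\inf f\le\sup f<\infty$. We call such a control *slack* and define its *contrast* by
$$\operatorname{con}f:=\max_{j=1,2}\ \frac{\limsup_{t\to T}f_j}{\liminf_{t\to T}f_j}. \tag{1.4}$$
Here $j$ labels the endpoints, and all bounds and limits are essential ones. Set
$$M(\vartheta):=1+\frac{\pi}{\tan\vartheta-\vartheta}\quad(0<\vartheta<\pi/2),\qquad \vartheta_r:=\frac\pi3\Big(1-\frac1r\Big),\qquad M_r:=M(\vartheta_r). \tag{1.5}$$

**Theorem 1.1** *Let $T>0$, $\omega_0\in L^2(\Omega)$ and $1<r<4$.*

*(i) If there is a slack control, then there is exactly one trace $\chi\in L^1(\Sigma)$ for which $\chi_+$ is admissible, and $\bar\varphi=\chi_+$.*

*(ii) If some slack control has contrast less than $M_r$, then this $\chi$ is in $L^r(\Sigma)$.*

*(iii) There is a target $\omega_T$, with a slack control of contrast exactly $M_r$, for which $\chi\notin L^r(\Sigma)$.*

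In particular, (1.3) holds below the contrast $M_2=1+6\pi/(2\sqrt3-\pi)$ and can fail at $M_2$.

With finitely many moment constraints there is no such threshold, since any strictly positive feasible function gives the representation; see [9], [1]. Fattorini [5] constructed norm optimal controls violating the maximum principle for infinite-dimensional systems with full control. Reachability for (1.1) under positivity is studied in [8], [10]. Pouchol, Trélat and Zhang [11] give a duality theory for conic constraints, in which the representation of an exact control is conditional on attainment in the dual problem. None of these decides (1.3). Exponents governed by the bounds on a weight also occur in Steklov's problem for orthogonal polynomials [4].

We borrow the use of holomorphic functions on a square from work on the unconstrained reachable set [3], [7]. In the variable $1/(T-t)$, traces are nearly band-limited, while controls with no terminal effect nearly avoid the same band. The two classes interact at the edge of the band, and both the example and the estimate come from that interaction.

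## 2 FORMULATION

By scaling we take $\Omega=(0,2\ell)$ with $\ell=\sqrt2$. Put
$$s=T-t,\quad \tau=1/s,\quad \mu_n=n\pi/2\ell,\quad \zeta_0=e^{i\pi/4},\quad \Lambda=\{|\arg\zeta|<\pi/4\}.$$
Controls and traces will be written as functions of $\tau$, with controls extended by $0$ for $\tau<1/T$. The norms $\|\cdot\|_r$ and the pairing $\langle\cdot,\cdot\rangle$ are those of $\Sigma$, with measure $ds=\tau^{-2}d\tau$. Convolutions and Fourier transforms $\hat g(\omega)=\int ge^{-i\omega\tau}d\tau$ use $d\tau$, as does
$$[e]:=\sup_x\int_x^{x+1}|e|\,d\tau .$$

The traces are the series, convergent for all $\tau>0$,
$$\chi_1=\sum_{n\ge1}c_ne^{-\mu_n^2/\tau},\qquad \chi_2=\sum_{n\ge1}(-1)^{n+1}c_ne^{-\mu_n^2/\tau}. \tag{2.6}$$
Let $\mathcal N\subset L^2(\Sigma)$ be the orthogonal complement of the finite sums (2.6). Two controls give the same terminal state exactly when their difference is in $\mathcal N$; we then write $\varphi\sim\varphi'$.

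We use the classical estimate for exponential sums ([13]; cf. [6])
$$|c_n|\le C_{a,b,\varepsilon}\,e^{(a+\varepsilon)\mu_n^2}\int_{a<s<b}|\chi_1|\,ds\qquad(0<a<b,\ \varepsilon>0). \tag{2.7}$$
(This $L^1$ form follows from the $L^2$ form by mollifying in $s$.) Let $\mathcal A$ be the space of traces in $L^1(\Sigma)$. By (2.7), a bounded sequence in $\mathcal A$ has a subsequence converging to a trace, locally uniformly in $\operatorname{Re}\tau>0$. Also,
$$\int_{s>T}|\chi|\,ds\le C\int_{T/2<s<T}|\chi|\,ds. \tag{2.8}$$
Translating in $s$ and truncating shows that finite sums are dense in $\mathcal A$. In the same way, $\mathcal A\cap L^2=\mathcal N^\perp$.

For $\chi\in\mathcal A$ let $X=\tau^{-3/2}\chi$, extended by $0$ to $\tau\le0$, and let $Y(\zeta)=\int Xe^{-\zeta^2\tau}d\tau$. For finite sums, $Y_1=\sqrt\pi\sum c_n\mu_n^{-1}e^{-2\mu_n\zeta}$. By density, $Y$ is therefore holomorphic on $\Lambda+i\ell\mathbb Z$, with
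$$|Y(\zeta)|\le C\|\chi\|_1(\operatorname{Re}\zeta^2)^{-1/2}\ \text{ on }\Lambda,\qquad Y_2(\zeta)=-Y_1(\zeta\pm i\ell). \tag{2.9}$$

Fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ near $[-1,1]$ and $\operatorname{supp}\hat\kappa\subset(-2,2)$. Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put $\psi_R(\tau)=\psi(\tau/R)$.

**Lemma 2.1** *Let $e\in L^2(\Sigma)$ with $[e]<\infty$.*

*(a) $\int_\Sigma|e\chi|\le C[e]\,\|\chi\|_1$ for $\chi\in\mathcal A$.*

*(b) If $e*\kappa\to0$ as $\tau\to\infty$, then for all large $R$ we have $\psi_Re\sim e'$, where $|e'|\le1/4$ and $e'\to0$ as $\tau\to\infty$.*

PROOF: For $|\omega|>1$ we have $\hat X(\omega)=Y(\sqrt{i\omega})$ and $\operatorname{Re}\sqrt{i\omega}>\ell/2$. On any half-plane $\operatorname{Re}\zeta\ge\ell/2+c$, the function $Y$ is a power series in $e^{-2\mu_1\zeta}$ without constant term. By its periodicity and (2.8), it is bounded there by $C\|s\chi\|_1$. Hence $(1-\hat\kappa)\hat X$ is a Schwartz function and
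$$|X-X*\kappa|\le C(1+|\tau|)^{-2}\|s\chi\|_1. \tag{2.10}$$
Part (a) follows, since $(\tau^{-1/2}|e|)*|\kappa|\le C[e](1+|\tau|)^{-1/2}$.

For (b), let $g=\tau^{-1/2}\psi_Re$, so that $\langle\psi_Re,\chi\rangle=\int g\cdot X\,d\tau$. The derivative of $\tau^{-1/2}\psi_R$ is $O((R+|\tau|)^{-3/2})$. Thus, for $\tau>0$,
$$\eta_R:=\tau^{1/2}(g*\kappa)=\psi_R\,(e*\kappa)+O(1/(R+\tau)).$$
By (2.8) and (2.10),
$$|\langle\psi_Re,\chi\rangle|\le\int_\Sigma(|\eta_R|+\varepsilon_Rs)|\chi|,\qquad \varepsilon_R\to0.$$
The Hahn–Banach theorem gives $e'\sim\psi_Re$ with $|e'|\le|\eta_R|+\varepsilon_Rs$. □

Poisson summation gives
$$K(\zeta,\tau):=\sum_{k\in\mathbb Z}(\zeta+2k\ell)e^{-(\zeta+2k\ell)^2\tau}=c\,\tau^{-3/2}\sum_{n\ge1}n\sin(2\mu_n\zeta)e^{-\mu_n^2/\tau}. \tag{2.11}$$
So $\tau^{3/2}(K(\zeta,\tau),K(\ell-\zeta,\tau))$ is a bounded trace when $0<\zeta<\ell$. For $h\in\mathcal N$ put
$$g=\tau^{-1/2}h,\qquad U(\zeta)=\zeta\int ge^{-\zeta^2\tau}d\tau\quad(\zeta\in\Lambda).$$
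Then $\int[g_1K(\zeta,\tau)+g_2K(\ell-\zeta,\tau)]\,d\tau=0$. Solving this identity for its leading terms shows the following.

- Each $U_j$ extends to an odd holomorphic function on the square $D=\{|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|<\ell\}$.
- The sum $U_1(\zeta)+U_2(\ell-\zeta)$ extends holomorphically to $|\zeta-\zeta_0|<1$.

In particular $\hat g(\omega)=U(\zeta)/\zeta$, with $\zeta^2=i\omega$, is smooth on $(-1,1)$.

PROOF OF THEOREM 1.1(i): Let $f\ge\delta>0$ be slack. First we note that
$$[\varphi]<\infty\quad\text{for every admissible }\varphi. \tag{2.12}$$
[*Proof*: Take $h=\varphi-f$ and a Schwartz function $k\ge0$ with $k\ge1$ on $[-1,1]$ and $\operatorname{supp}\hat k\subset(-1,1)$. Then $g*k$ is a Schwartz function, while $g\ge-C\tau^{-1/2}$. Hence $\int_x^{x+1}|g|\le Cx^{-1/2}$.]

Now minimize $\frac12\|\chi_+\|_2^2-\langle f,\chi\rangle$ over sums of the first $n$ terms of (2.6). This functional is at least
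$$\tfrac12\|\chi_+\|_2^2-\|f\|_2\|\chi_+\|_2+\delta\|\chi_-\|_1.$$
So minimizers $\chi^{(n)}$ exist and are bounded in $\mathcal A$. Their positive parts are bounded in $L^2$ and have the same first $n$ moments as $f$. A subsequence converges to some $\chi\in\mathcal A$ with $\chi_+$ admissible.

For any such $\chi$ and any admissible $\varphi$, we have $\langle\varphi-\chi_+,\chi\rangle=0$ by (2.12), Lemma 2.1(a) and density. As in [14], this gives
$$\|\chi_+\|_2^2=\langle\varphi,\chi\rangle\le\|\varphi\|_2\|\chi_+\|_2,$$
so $\chi_+=\bar\varphi$. Finally, $\bar\varphi\ne0$ because its first moment is positive. It therefore determines a component of $\chi$ on an interval, and so determines every $c_n$. □

## 3 EXAMPLE

In this section $\vartheta=\vartheta_r$, $M=M_r$, and
$$\beta=\frac\pi2-\vartheta,\qquad \alpha=\frac{2\beta}\pi=\frac13\Big(1+\frac2r\Big)\in\Big(\frac12,1\Big),\qquad x=\tau+\frac\pi8 .$$
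All limits are taken as $\tau\to\infty$.

**Lemma 3.1** *Given $c_0>0$, there is a trace $\chi^0\in\mathcal A\setminus L^r(\Sigma)$ both of whose components equal*
$$c_0|b|^{1/3}-|b|\,[1-\cos(x-\arg b)]+o(1), \tag{3.13}$$
*where $b$ is a smooth complex function with*
$$|b|\to\infty,\qquad b'/b\to0,\qquad \limsup|\arg b|\le\beta,\qquad \int^\infty|b|\,\tau^{-2}d\tau<\infty.$$

PROOF: Put $E_\omega=\zeta^{-1}[K(\zeta,\tau)+K(\ell-\zeta,\tau)]$, where $\zeta^2=i\omega$. This is entire in $\omega$. By (2.11), if we apply any compactly supported distribution in $\omega$ to $\tau^{3/2}E_\omega$ and take the real part, we obtain the common component of a trace. The left side of (2.11) gives
$$
\begin{aligned}
E_\omega&=e^{-i\omega\tau}+O(e^{-c\tau})&&(|\omega|\le\tfrac12),\\
E_{1-v}&=e^{-i\tau}e^{iv\tau}+e^{i\tau}p(v)e^{-q(v)\tau}+O(e^{-c\tau})&&(0\le v\le\tfrac12).
\end{aligned}\tag{3.14}
$$
The remainders may be differentiated in $\omega$. Here $p=(\ell-\zeta)/\zeta$ and $q=(\ell-\zeta)^2+i$, with $\zeta=\zeta_0\sqrt{1-v}$. Thus
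$$p(0)=-i,\qquad q=v+O(v^2),\qquad \operatorname{Re}q\ge v.$$
Consequently each $\nu\in C^1[0,\frac12]^*$ produces a trace $\operatorname{Re}(be^{-ix})+o(1)$, where
$$b=e^{i\pi/8}\tau^{3/2}\Big[\int\nu e^{iv\tau}dv+\overline{\int\nu p\,e^{-q\tau}dv}\ \Big]. \tag{3.15}$$
We take $\nu=\sum_{k\ge0}\nu_k$. The first term gives a power of $\tau$, and the others add isolated peaks.

*The power.* Let $\gamma=\frac52-2\alpha\in(\frac12,\frac32)$, $\theta(v)=1-\psi(4v)$, and
$$\nu_0=-\frac{e^{i\pi(1-\gamma)/4}}{2\Gamma(\gamma)}\,v^{\gamma-1}\theta(v).$$
Each of the two terms in the bracket of (3.15) is then asymptotic to $-\frac12e^{i\pi(1+\gamma)/4}\tau^{-\gamma}$. So $\nu_0$ contributes $(e^{-i\beta}+o(1))\tau^{2\alpha-1}$ to $b$, with $j$-th derivative $O(\tau^{2\alpha-1-j})$.

*The peaks.* Choose $1>\alpha_k\downarrow\alpha$ and $\delta_k>0$ with $\alpha_k(1-\delta_k)>\alpha$. Let $y_k=\tau_k^{\delta_k}$, where $\tau_{k+1}\ge10\tau_k$ and each $\tau_k$ will be taken sufficiently large. Set
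$$a_k=v^{\alpha_k-1}e^{-y_kv}\psi(\tau_kv)\theta(v),\qquad \nu_k=e^{-i\pi/8}2^{-k}\tau_k^{\alpha_k-\gamma}a_k\,e^{-i\tau_kv}.$$
One integration by parts bounds the norm of $\nu_k$ in $C^1[0,\frac12]^*$ by $C2^{-k}\tau_k^{-\gamma}$, so the series converges.

With $d=\tau-\tau_k$, let
$$I_k=\int a_ke^{ivd}dv,\qquad J_k=\int a_kp\,e^{-q\tau-i\tau_kv}dv.$$
Removing the cutoffs gives
$$I_k=\Gamma(\alpha_k)(y_k-id)^{-\alpha_k}+O(\tau_k^{-\alpha_k}).$$
We have $|a_k^{(n)}|\le C_nv^{\alpha_k-1-n}e^{-y_kv/2}$, and $a_k=0$ for $v<1/\tau_k$. Integration by parts on dyadic pieces therefore gives
$$
\begin{aligned}
|I_k^{(j)}|&\le C_{j,n}(y_k+|d|)^{-\alpha_k-j}(1+|d|/\tau_k)^{-n},\\
|J_k^{(j)}|&\le C_{j,n}\,\tau_k^{-\alpha_k-j}(1+\tau/\tau_k)^{-n}.
\end{aligned}
$$
Outside the window $\Delta_k=[\tau_k/2,2\tau_k]$, the second bound holds for $I_k$ as well. Moreover,
$$\sum_k2^{-k}\tau_k^{-\gamma-j}(1+\tau/\tau_k)^{-j-2}=o(\tau^{-\gamma-j}).$$
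It follows that
$$b=(e^{-i\beta}+o(1))\tau^{2\alpha-1}+\sum_{k\ge1}\mathbf 1_{\Delta_k}\,2^{-k}\Gamma(\alpha_k)\,\tau^{3/2}\tau_k^{\alpha_k-\gamma}\big(y_k-i(\tau-\tau_k)\big)^{-\alpha_k}. \tag{3.16}$$

Both terms have argument at most $\beta+o(1)<\pi/2$ in absolute value. Hence $|b|$ is comparable to the sum of their moduli. For large $\tau$ we obtain $|b|\le C\tau^2$ and
$$|b^{(j)}|\le C_jy_k^{-j}|b|\ \text{ on }\Delta_k,\qquad |b^{(j)}|\le C_j\tau^{-j}|b|\ \text{ off the windows}. \tag{3.17}$$
The constants $C_j$ do not depend on the choice of the $\tau_k$. The integral of $|b|\tau^{-2}$ over $\Delta_k$ is $O(\tau_k^{2\alpha-2})$, so $b$ has all the stated properties. If $\tau_k$ is large enough, then also
$$|b|\ge c\,2^{-k}\tau_k^{2\alpha-1+\alpha_k(1-\delta_k)}\ge\tau_k^{3\alpha-1}=\tau_k^{2/r}\qquad(|\tau-\tau_k|\le y_k). \tag{3.18}$$

*The nonoscillating part.* Let $A=\tau^{-3/2}(c_0|b|^{1/3}-|b|)$, smoothly cut off to large $\tau$. Using cutoffs equal to $1$ on the windows, write $A=A_0+\sum_{k\ge1} A_k$ with $A_k$ supported in $[\tau_k/3,3\tau_k]$.

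By (3.17), $A_0^{(j)}=O(\tau^{2-j})$, so $\hat A_0$ is of Schwartz class away from $0$. For large $k$ we have $|A_k^{(j)}|\le C_j\tau_k^2y_k^{-j}$. With $\hat\kappa_1(\omega)=\hat\kappa(8\omega)$, Fourier inversion gives
$$\sup_\tau\,(1+\tau^2)|A_k-A_k*\kappa_1|\le C_j'\,\tau_k^5y_k^{-j}\qquad(j\ge2).$$
Fixing $j>6/\delta_k$ and then taking $\tau_k$ large makes this at most $2^{-k}$. Thus $A=A*\kappa_1+O(\tau^{-2})$.

The spectrum of $A*\kappa_1$ lies in $[-\frac14,\frac14]$. The first line of (3.14) therefore supplies a trace $c_0|b|^{1/3}-|b|+o(1)$. Adding it to the previous trace gives (3.13), and the sum is in $\mathcal A$. By (3.18), one period near each $\tau_k$ contributes at least a fixed positive amount to $\|\chi^0\|_r^r$. □

PROOF OF THEOREM 1.1(iii): Let $f_*$ be $2\pi$-periodic, equal to $M$ for $|x|<\vartheta$ and to $1$ on the rest of $[-\pi,\pi]$. Its mean is $m=1+(M-1)\vartheta/\pi$. By (1.5), its first Fourier coefficient is $(M-1)\sin\vartheta/\pi=m\cos\vartheta$.

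For $|\phi|\le\beta$, the number $z=e^{-i\phi}-\sin\vartheta$ satisfies $0<|z|\le\cos\vartheta$. Hence
$$f_\phi(x):=m+\frac{|z|}{\cos\vartheta}\,[f_*(x+\arg z)-m]$$
has values in $[1,M]$, mean $m$, and first Fourier coefficient $mz$. It depends continuously on $\phi$ in $L^1_{\rm loc}$.

Apply Lemma 3.1 with $\frac{4\sqrt2}3c_0^{3/2}=2\pi m$. For every $N>0$ we then have
$$\int(c_0N^{1/3}-Nx^2/2)_+\,dx=2\pi m.$$
So $\chi^0_+$ consists of spikes of width $O(|b|^{-1/3})$, located where $x-\arg b\in2\pi\mathbb Z$, whose $d\tau$-integrals tend to $2\pi m$. Since $\chi^0_+=O(|b|^{1/3})$, it belongs to $L^2(\Sigma)$.

On each period $2\pi k\le x<2\pi(k+1)$ let $f^0=f_\phi$, where $\phi$ is the point of $[-\beta,\beta]$ nearest to the initial value of $\arg b$. (Take $\phi=0$ on any period where this is undefined.)

Next we need an element of $\mathcal N$. By (2.9), $\operatorname{Re}(Y_1+Y_2)(\zeta_0+v)=0$ for $v>0$. Therefore the bounded function
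$$\operatorname{Re}\int_0^1(\tau/v)^{1/2}e^{-(\zeta_0+v)^2\tau}dv=\sqrt{\pi/2}\,\cos x+o(1),$$
used at both ends, is orthogonal to all finite sums (2.6) on $0<s<\infty$. By (2.8) and Hahn–Banach, its part on $s>T$ can be replaced by a bounded control supported in $T/2<s<T$. After scaling we obtain a bounded $h^0\in\mathcal N$ with components $2m\sin\vartheta\cos x+o(1)$.

Let $e=\chi^0_+-f^0-h^0$, so that $[e]<\infty$. Every weak limit of translates of $e$ by $2\pi k$, $k\to\infty$, has components
$$2\pi m\sum_{n\in\mathbb Z}\delta_{\phi+2\pi n}-f_\phi(x)-2m\sin\vartheta\cos x$$
for some $|\phi|\le\beta$. The Fourier coefficients of orders $0$ and $\pm1$ of this periodic measure vanish. Hence $e*\kappa\to0$, and Lemma 2.1(b) gives $R$ and $e'\sim\psi_Re$.

Finally put $\chi=\chi^0+Le^{-\mu_1^2/\tau}$ and $d=\chi_+-\chi^0_+$. Choose $L$ so large that $d\ge1+\|h^0\|_\infty$ for $1/T\le\tau\le2R$. We have $0\le d\le L$, and (3.13) shows that the integral of $d$ over a period tends to $0$. So Lemma 2.1(b) also gives $R'\ge2R$ and $e''\sim\psi_{R'}d$. Altogether,
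$$\chi_+\sim f:=\psi_Rf^0+(1-\psi_R)(\chi^0_+-h^0)+(1-\psi_{R'})d+e'+e''.$$

This $f$ is bounded, is at least $1/2$, and equals $f^0+o(1)$. For the target reached by $f$, it is a slack control with $\operatorname{con}f\le M_r$. The trace in part (i) is $\chi$, which is not in $L^r$. Part (ii), proved independently below, forces $\operatorname{con}f=M_r$. □

## 4 GEOMETRIC ANALYSIS

To show that the example cannot be improved we need a bound on an angle in Hilbert space. For an inner function $\Theta$ on the unit disc, write $k^*=\Theta\bar k$ on the circle and let
$$\mathcal K_\Theta=\{k\in H^2:k^*\in H^2\}=H^2\ominus z\Theta H^2 .$$
Give this space the norm $\|k\|^2=\int f|k|^2$. Here $f$ is a weight bounded above and away from $0$, and the circle has measure $1$. Let $u,v\in\mathcal K_\Theta$ represent the functionals $k(0)$ and $\overline{k^*(0)}$. Then $v=u^*$, so $\|u\|=\|v\|$. Set
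$$\rho(f,\Theta)=|\langle u,v\rangle|/\|u\|^2 .$$

**Lemma 4.1** *If $\Theta$ is a Blaschke product with $\Theta(0)=0$, and $\sup f\le M(\vartheta)\inf f$, then $\rho(f,\Theta)\le\cos\vartheta$.*

PROOF: The vectors $u,v$ are the orthogonal projections of $1/f$ and $\Theta/f$ onto $\mathcal K_\Theta$. Partial products $\Theta_n$ converge to $\Theta$ in $L^2$, and the spaces $\mathcal K_{\Theta_n}$ increase to a dense subspace. So we may assume $\Theta$ finite.

Up to a constant factor, $\Theta=z^{n+1}\bar q/q$ on the circle. Here $q$ is a polynomial of degree at most $n$, without zeros in the closed disc, and $q(0)=1$. Then $\mathcal K_\Theta=\{p/q:\deg p\le n+1\}$.

Let $\mathcal K_0=\{u,v\}^\perp$, and let $E$ be the element of least norm in $1+\mathcal K_0$. The pair $E,E^*$ is the basis of $\mathcal K_0^\perp$ biorthogonal to $u,v$. Hence
$$\rho=\Big|\int f|E|^2B\Big|\Big/\int f|E|^2<1,\qquad B:=E^*/E .$$

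We have $E=z^n\bar\Phi_n/q$, where $\Phi_n$ is the monic orthogonal polynomial of degree $n$ for the weight $f|q|^{-2}$. We use two standard facts [15, Ch. 1]. The zeros of $\Phi_n$ lie in the open disc, and the Bernstein–Szegő identity holds:
$$\int|p|^2f|q|^{-2}=\|E\|^2\int|p/\Phi_n|^2\qquad(\deg p\le n).$$
Thus $E$ has no zeros in the closed disc, and $B$ is a finite Blaschke product with $B(0)=0$. Taking $p=q$ gives
$$\int f=\int f|E|^2\cdot\int|E|^{-2}. \tag{4.19}$$

By weak* compactness, choose $f$ to maximize $\rho$ subject to $1\le f\le M:=M(\vartheta)$. We may assume $\rho>0$. Multiplying $\Theta$ by a constant, we may also assume $\int f|E|^2B>0$.

The variations of $E$ and $E^*$ lie in $\mathcal K_0$, which is orthogonal to both. The first variation of $\rho$ is therefore
$$\|E\|^{-2}\int\delta f\,|E|^2(\operatorname{Re}B-\rho).$$
Hence $f=f_*(B)$, where $f_*(z)=M$ for $\operatorname{Re}z>\rho$ and $f_*(z)=1$ otherwise.

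For $j\ge1$, both $B^j$ and $B^j|E|^{-2}=B^{j-1}\Theta/E^2$ have integral $0$. It follows that
$$\int f=\int f_*,\qquad \int f|E|^{-2}=\int f_*\cdot\int|E|^{-2}.$$
With (4.19), this gives $\int f|E|^2\cdot\int f|E|^{-2}=(\int f)^2$, the case of equality in Schwarz's inequality. So $|E|$ is constant.

Writing $\rho=\cos\vartheta'$, we now have
$$(M-1)\sin\vartheta'=[\pi+(M-1)\vartheta']\cos\vartheta'.$$
That is, $M=M(\vartheta')$, and so $\vartheta'=\vartheta$. □

**Lemma 4.2** *Let $y>0$ and $d\sigma=\pi^{-1}y\,dx/(x^2+y^2)$. Let $f$ be a bounded positive weight on $\mathbb R$ with*
$$\coth^2(y/2)\,\sup f\le M(\vartheta)\inf f.$$
*Let $P\not\equiv0$ be entire and nonnegative on $\mathbb R$, and suppose $|e^{iz}P|$ has a harmonic majorant in the upper half-plane. Suppose $a\in\mathbb C$ satisfies*
$$\operatorname{Re}[aP(iy)]\ge\int fP\,d\sigma,\qquad \operatorname{Re}[aQ(iy)]\le\int fQ\,d\sigma \tag{4.20}$$
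*for every nonnegative trigonometric sum $Q$ with frequencies in $[-1,1]$. Then $|\arg[aP(iy)]|\le\pi/2-\vartheta$.*

PROOF: Identify the half-plane with the disc, sending $iy$ to $0$, so that $\sigma$ becomes normalized arc length. Let $\Theta=e^{iz}$ and $\varepsilon=e^{-y}$. Then $\Theta'=(\Theta-\varepsilon)/(1-\varepsilon\Theta)$ is the Blaschke product with zeros $iy+2\pi\mathbb Z$.

Crofoot's map [2], $k\mapsto k/(1-\varepsilon\Theta)$, takes $\mathcal K_\Theta$ onto $\mathcal K_{\Theta'}$. It commutes with $*$ and multiplies both functionals by the same constant. Hence Lemma 4.1 gives
$$\rho(f,\Theta)=\rho(f|1-\varepsilon\Theta|^2,\Theta')\le\cos\vartheta.$$

The exponentials $e^{i\lambda z}$, $0\le\lambda\le1$, span a dense subspace of $\mathcal K_\Theta$. [*Proof*: For $k\in\mathcal K_\Theta$, the quotient $(k(z)-k(iy))/(z-iy)$ is in $L^2(\mathbb R)$ with spectrum in $[0,1]$. The quotients of the exponentials are multiples of $\int_0^\lambda e^{\xi y}e^{i\xi z}d\xi$, and these span a dense subspace of that space.]

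Since $kk^*=\Theta|k|^2$, the second inequality in (4.20) therefore extends to
$$\operatorname{Re}\big[ae^y\langle k,u\rangle\overline{\langle k,v\rangle}\big]\le\|k\|^2\qquad(k\in\mathcal K_\Theta).$$
As $\Theta P\in H^1$, there is an outer $k\in H^2$ with $|k|^2=P$. We have $k^*=\Theta P/k\in H^2$, so $k\in\mathcal K_\Theta$. The first inequality in (4.20) says that equality holds at this $k$.

Absorb the factor $ae^y$ into $u$ and $v$, keeping $\|u\|=\|v\|$. This does not change $\rho$. Put $p=\langle k,u\rangle$ and $q=\langle k,v\rangle$, so that $p\bar q=aP(iy)$ has positive real part. Stationarity gives $2k=pv+qu$. Pairing with $u$ and $v$, we find
$$\|u\|^2\,q/p=2-\langle v,u\rangle,\qquad \|u\|^2\,p/q=2-\langle u,v\rangle .$$
Thus $|p|=|q|$ and $|\sin\arg(p\bar q)|\le\rho\le\cos\vartheta$. □

## 5 INTEGRABILITY

Let $f\ge\delta>0$ be slack, let $\chi$ be the trace of Theorem 1.1(i), and put $h=f-\chi_+\in\mathcal N$. By (2.12), $[h]<\infty$. The associated function $U$ therefore satisfies
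$$|U|\le C|\zeta|(\operatorname{Re}\zeta^2)^{-1/2}\ \text{ on }\Lambda,\qquad |U|\le C\operatorname{dist}(\zeta,\partial D)^{-1/2}\ \text{ on }D. \tag{5.21}$$

We continue $\tau$ to $z=x+iy$ in the sector $\mathcal V=\{0<y<x\}$, and call the side $y=x$ the *diagonal*. Define
$$H_j(z)=\frac1{\pi i}\int\frac{g_j(\tau)}{\tau-z}\,d\tau-\frac2{\pi i}\int_0^{i\ell}U_j(\zeta)e^{\zeta^2z}d\zeta .$$
Since $U_j$ is odd and real on the real axis, the second term is $O(1/x)$ and is imaginary for real $z$. So $\operatorname{Re}H_j$ has boundary values $g_j$. Set
$$F_j=-z^{1/2}\chi_jH_j,\qquad W=z(F_1+F_2)=-z^3(X_1H_1+X_2H_2).$$

**Lemma 5.1** *For $z\in\overline{\mathcal V}$ with $|z|\ge2$,*
$$|e^{iz}X_j|\le \frac{C|z|^{1/2}}{1+y},\qquad\text{and}\qquad |e^{-iz}H_j|\le C|z|^{-1/2}\ \text{ if }y\ge1. \tag{5.22}$$
*On the diagonal, $W=o(|z|^2)$, $\operatorname{Im}W=O(|z|)$, and $W'$ grows at most polynomially.*

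PROOF: Write $\zeta=\xi+i\eta$ and $\varrho=|z|$. Let $Z$ be the zigzag $\xi=\operatorname{dist}(\eta,\ell\mathbb Z)$, oriented upward. Then
$$X_j(z)=\frac1{\pi i}\int_{Z+1/\varrho}Y_j(\zeta)e^{\zeta^2z}\zeta\,d\zeta. \tag{5.23}$$
For finite sums this is a Gaussian integral, and the general case follows by density. For $\zeta\in Z$, (2.9) gives $|Y_j(\zeta+1/\varrho)|\le C\|\chi\|_1(\varrho/\xi)^{1/2}$. Also
$$\operatorname{Re}(\zeta^2z+iz)=-(x-y)[\eta^2-\xi^2]-y\,[(\xi+\eta)^2+1-2\xi^2].$$
Both brackets are nonnegative on $Z$ and grow like $\eta^2$. The second is at least $c|\zeta-\bar\zeta_0|$. The shift by $1/\varrho$ changes the exponent by $O(1+|\zeta|)$.

This proves the first bound in (5.22), with a constant proportional to $\|\chi\|_1$. For finite sums $e^{iz}X_j$ decays exponentially on the diagonal. By density, $e^{iz}X_j=o(\varrho^{-1/2})$ there in general.

Let $Z'$ run from $i\ell$ straight to $\zeta_0$, and then along $\zeta_0[1,\infty)$. Integrating along a path in $\Lambda$ parallel at infinity to this ray, we have $(\tau-z)^{-1}=2\int_0^\infty\zeta e^{-\zeta^2(\tau-z)}d\zeta$. Cauchy's theorem then gives
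$$H_j(z)=\frac2{\pi i}\int_{Z'-i/\varrho}U_j(\zeta)e^{\zeta^2z}d\zeta+O(e^{-2x}), \tag{5.24}$$
where the remainder is the integral from $i\ell$ to $i\ell-i/\varrho$.

On the two pieces $\zeta=\zeta_0(1+iv)$ and $\zeta=\zeta_0(1+v)$ of $Z'$, the quantity $\operatorname{Re}(\zeta^2z-iz)$ is at most $-vx$ and $-(2v+v^2)y$ respectively. With (5.21), this gives $|e^{-iz}H_j|\le C\varrho^{1/2}/y$ for $y\ge1$. So the second bound in (5.22) holds on the diagonal.

It also holds on the line $y=1$. Indeed, split $g_j$ by a smooth frequency cutoff supported in $(-1,1)$ and equal to $1$ near $0$. The low part is a Schwartz function, whose Cauchy integral is $O(1/x)$. The Cauchy integral of the other part is the convolution of $g_j$ with a Schwartz function, hence is $O(x^{-1/2})$. The Phragmén–Lindelöf principle on $\{1<y<x\}$ now gives (5.22).

Finally let $z=\zeta_0\varrho$. Substitute $\zeta=\bar\zeta_0+u$ in (5.23) and $\zeta=\zeta_0-iu$ in (5.24). Up to exponentially small errors, both contours become the upward wedge
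$$\mathcal W:\quad u=\varrho^{-1}+ve^{\pm3\pi i/4},\qquad 0\le v\le\tfrac12 .$$
The exponents $\zeta^2z\pm iz$ become $2\varrho u\pm u^2z$. Dropping $u^2z$, and replacing the factor $\zeta$ in (5.23) by $\bar\zeta_0$, costs at most
$$C\varrho^{1/2}\int(|u|+\varrho|u|^2)e^{-c\varrho v}dv=O(\varrho^{-3/2}).$$
To this accuracy, therefore,
$$\zeta_0^3e^{iz}X_j=\frac1\pi\int_{\mathcal W}Y_j(\bar\zeta_0+u)e^{2\varrho u}du,\qquad e^{-iz}H_j=-\frac2\pi\int_{\mathcal W}U_j(\zeta_0-iu)e^{2\varrho u}du .$$

The pair $G_j(u)=Y_j(\bar\zeta_0+u)$ satisfies $G_2(u)=-\overline{G_1(\bar u)}$ by (2.9). The pair $G_j(u)=U_j(\zeta_0-iu)$ satisfies the same relation up to a function holomorphic in $|u|<1$, whose contribution is exponentially small.

Conjugation reverses $\mathcal W$. In each formula, the values for $j=1$ and $j=2$ are thus conjugate up to $O(\varrho^{-3/2})$. All four values are $O(\varrho^{-1/2})$, so $\operatorname{Im}W=O(\varrho)$. The little-$o$ bound on $e^{iz}X_j$ gives $W=o(\varrho^2)$. Differentiating the contour integrals, with the contours held fixed, gives the bound on $W'$. □

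Let $\mathcal P$ denote the Poisson integral for the upper half-plane, with functions extended by $0$ to $\tau<0$.

**Lemma 5.2** *In $\mathcal V$, for $Q$ as in Lemma 4.2,*
$$|e^{iz}\chi_j|\le\mathcal P[|\chi_j|]+Cy, \tag{5.25}$$
$$\operatorname{Re}F_j\ge\mathcal P[f_j|\chi_j|]-C(1+y), \tag{5.26}$$
$$\operatorname{Re}[Q\,z^{1/2}H_j]\le\mathcal P[f_jQ]+C_Q\arg z. \tag{5.27}$$
*The same constant $C_Q$ serves for all real translates of $Q$.*

PROOF: As $\mathcal V$ has opening $\pi/4$, the Phragmén–Lindelöf principle applies to subharmonic functions which are $O(|z|^3)$.

The function $|e^{iz}\chi_j|-\mathcal P[|\chi_j|]$ is subharmonic and vanishes on the real side. By (5.22), it is at most $C|z|^2$ in $\mathcal V$ and at most $Cy$ on the diagonal. This proves (5.25).

By Lemma 2.1(a), $\int|\chi_jh_j|\tau^{-2}d\tau<\infty$. The harmonic function $\operatorname{Re}F_j+\mathcal P[\chi_jh_j]$ tends to $0$ in $L^1_{\rm loc}$ on the real side, so it extends across that side by odd reflection. It is $O(|z|^2)$ for $y\ge1$. Its absolute value has integral $O(x^3)$ over unit squares adjoining the real side, by (5.22) and the definition of $H_j$. The mean value property makes it $O(|z|^3)$ throughout.

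This function is $O(y)$ on the diagonal, and hence in all of $\mathcal V$. Now (5.26) follows from the pointwise inequality $-\chi_jh_j\ge f_j|\chi_j|-f_j^2$.

The same argument applies to $\operatorname{Re}[Qz^{1/2}H_j]-\mathcal P[Qh_j]$. It is bounded on the diagonal, uniformly over translates of $Q$, so it is at most $C_Q\arg z$. Since $h_j\le f_j$, we get (5.27). □

For fixed $R,y>0$ and large $x$, it follows that
$$\sup_{\xi\in\mathbb C,\ |\xi|\le R}|\chi_j(x+\xi)|\le C_{R,y}\big(1+\mathcal P[|\chi_j|](x+iy)\big). \tag{5.28}$$
[*Proof*: By (5.25), Harnack's inequality and conjugation, $|\operatorname{Im}\xi|\,|\chi_j(x+\xi)|$ has such a bound on $|\xi|=2R$. Apply the maximum principle to $(\xi^2-4R^2)\chi_j(x+\xi)$.]

**Lemma 5.3** *Suppose $y_0\ge2$ and $\coth^2(y_0/2)\operatorname{con}f\le M(\vartheta)$. If $z_k=x_k+iy_0\to\infty$ in $\mathcal V$ and $|F_j(z_k)|\to\infty$, then*
$$\limsup|\arg F_j(z_k)|\le\pi/2-\vartheta.$$

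PROOF: Put $N_k=\mathcal P[|\chi_j|](z_k)$. By (5.22) and (5.25), $N_k\to\infty$. By (5.22) and (5.28), any subsequence has a further subsequence along which
$$-\chi_j(x_k+\cdot)/N_k\to P,\qquad z_k^{1/2}H_j(z_k)\to a,\qquad f_j(x_k+\cdot)\to f_\infty.$$
The first limit is locally uniform on $\mathbb C$, and the last is weak*.

We check the hypotheses of Lemma 4.2. Clearly $\sup f_\infty\le(\operatorname{con}f)\inf f_\infty$. We have $P\ge0$ on $\mathbb R$ because $[\chi_+]<\infty$. By (5.25) and Harnack's theorem, $|e^{iz}P|$ has a harmonic majorant.

Moreover $F_j(z_k)/N_k\to aP(iy_0)$. So (5.26) gives $\operatorname{Re}[aP(iy_0)]\ge\delta$, whence $P\not\equiv0$. Restricting the Poisson integral in (5.26) to intervals $|\tau-x_k|<R$ and letting $R\to\infty$ gives the first inequality of (4.20). The second is the limit of (5.27) for $Q(\cdot-x_k)$. Lemma 4.2 now applies. □

PROOF OF THEOREM 1.1(ii): Choose $\vartheta>\vartheta_r$ with $\operatorname{con}f<M(\vartheta)$, and choose $y_0$ as in Lemma 5.3. Then choose $\alpha$ with
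$$\max\Big\{1-\frac{2\vartheta}\pi,\ \frac12,\ \frac1r\Big\}<\alpha<\frac13\Big(1+\frac2r\Big),$$
and let $\mathcal C$ be the closed convex cone $\{|\arg z|\le\pi\alpha/2\}$. By Lemma 5.3, $\operatorname{dist}(W,\mathcal C)\le C|z|$ on the line $y=y_0$.

Write $z=y_0(1+i)+\zeta_0\lambda$, with $-\pi/4\le\arg\lambda\le0$. The diagonal becomes $\lambda\ge0$, and the line $y=y_0$ becomes $\arg\lambda=-\pi/4$. Extend $e(\lambda)=\operatorname{Im}W$ from $\lambda\ge0$ to a $C^1$ function on $\mathbb R$ vanishing for $\lambda\le-1$. In the lower half-plane put
$$S(\lambda)=-\frac{1+\lambda^2}\pi\int\frac{e(v)\,dv}{(1+v^2)(v-\lambda)} .$$
Then $\operatorname{Im}S=e$ on $\mathbb R$. Since $e=O(1+|v|)$ and $e'$ grows at most polynomially,
$$|S|\le C(1+|\lambda|)\log(2+|\lambda|).$$

Fix $1<\gamma<2\alpha$ and set
$$\widetilde W=W-S+L(1+\lambda)^\gamma .$$
The last term lies in a cone strictly narrower than $\mathcal C$. For large $L$, therefore, $\widetilde W\in\mathcal C$ on $\arg\lambda=-\pi/4$.

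The function $\widetilde W$ is real for $\lambda>0$, so it extends by reflection to $\Lambda$. It is $O(|\lambda|^3)$ there, is $o(\lambda^2)$ on the positive axis, and has boundary values in $\mathcal C$.

Let $l$ be either of the two real linear forms defining $\mathcal C$ by $l\ge0$, and let $\varepsilon>0$. The harmonic function $l(\widetilde W)+\varepsilon\operatorname{Re}\lambda^2$ is bounded below on the positive axis and is nonnegative on $\partial\Lambda$. By Phragmén–Lindelöf on the two halves of $\Lambda$, it is bounded below in $\Lambda$, and hence is nonnegative. Thus $\widetilde W(\Lambda)\subset\mathcal C$.

It follows that $G(u)=\widetilde W(\sqrt u)^{1/\alpha}$ has nonnegative real part for $\operatorname{Re}u>0$. By the Herglotz representation there is a finite measure $\nu$ with
$$|G(u)|\le C(1+|u|)+(1+|u|^2)\int\frac{d\nu(v)}{|u-iv|}.$$

Take $z=y_0(1+i)+\xi+i$ with $R\le\xi\le2R$, so that $u=\lambda^2=2\xi-i(\xi^2-1)$. For $p=r\alpha>1$ we have
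$$\int_R^{2R}|u-iv|^{-p}d\xi\le CR^{-p}$$
uniformly in $v$. Minkowski's inequality gives $\|G\|_{L^p(R,2R)}\le CR^3$. Since $r\gamma+1<3r\alpha$, the added terms are harmless, and
$$\int_R^{2R}|W|^r\,d\xi\le CR^{3r\alpha}.$$

By (5.26) and (5.28), $|\chi_j(x)|\le C\big(1+x^{-1}|W(x+i(y_0+1))|\big)$ for large $x$. Therefore
$$\int_{y_0+R}^{y_0+2R}|\chi|^r\,\tau^{-2}d\tau\le C\big(R^{-1}+R^{(3\alpha-1)r-2}\big).$$
Both exponents are negative. Summing over dyadic $R$ gives $\chi\in L^r(\Sigma)$. □

## 6 DISCUSSION

EXAMPLE (*i*): Suppose some admissible control is continuous and strictly positive on $[0,T]$, as when $\omega_0=\omega_T=1$. Its contrast is $1$. So (1.3) holds, and Seidman's sufficient condition characterizes the optimum.

EXAMPLE (*ii*): For the target of Section 3 with $r=2$, the feasible set meets the interior of the positive cone of $L^\infty(\Sigma)$, yet (1.3) fails. Theorem 4.1(iii) of [14] still supplies $\chi^{(n)}\in\mathcal N^\perp$ with $\chi^{(n)}_+\to\bar\varphi$. Every such sequence has $\|\chi^{(n)}\|_2\to\infty$, since a bounded subsequence would have a locally uniform limit satisfying (1.3). The closure in that theorem thus cannot be removed, even when a slack control exists.

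EXAMPLE (*iii*): Taking $r$ near $1$ shows that the exponent in Theorem 1.1(i) is best possible when the contrast is unrestricted. The contrast needed to lose $L^r$ integrability is $M_r\sim81\pi^{-2}(r-1)^{-3}$ as $r\downarrow1$.

The threshold is sharp over the class of all targets with a slack control of given contrast. We do not claim that small contrast is necessary for an individual target. The contrast is measured only at the terminal time, so the control of Section 3 may have a larger ratio $\sup f/\inf f$. We have not treated $r\ge4$ or higher dimensions.
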